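\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\md}{\mathbf{d}}
\newcommand{\mx}{\mathbf{x}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\e}{\epsilon}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\h}{h}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{The Randomness Needed to Sanitise Categorical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many random bits are needed to sanitise a categorical database of $n$ rows with $(\e,\delta)$-differential privacy, if the maximal expected Hamming error may exceed its optimal value by $s$. We show that an explicit linear programme with $O(n^2)$ variables gives the answer up to an additive logarithmic term. For $\delta=0$ we solve the programme asymptotically, with sharp constants. The optimal mechanism needs $\Theta(n)$ bits, one further incorrect row reduces this to $\Theta(\sqrt{n\ln n})$, and $\Theta(n/s)$ bits are necessary and sufficient for $\sqrt n\le s=o(n/\ln n)$. For fixed $0<\delta\le1/2$, one further incorrect row reduces the requirement from $\Theta(n)$ to $\Theta(\ln n)$.
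\end{abstract}

\maketitle

\section{Introduction}

Differential privacy \cite{Dwo06} protects individuals by randomising what is published about them. In large deployments the random bits are themselves a significant cost \cite{GL20}, so it is of interest to know how many are required.

Holohan, Leith and Mason \cite{HLM16} studied the release of a whole database of $n$ rows, each taking one of $m+1$ values. They measured error by the maximal expected number of altered rows. They showed that the exponential mechanism built from Hamming distance coincides with row-by-row randomised response, and that this is the best product sanitisation. Its error is
\[
\E^*=n\theta(1-\delta),\qquad\text{where }\theta=\frac{m}{e^\e+m}.
\]
This mechanism makes a fresh random choice for every row. Our question is how much of that randomness is needed to achieve its accuracy. We keep $(\e,\delta)$ exactly as given, allow an error of $\E^*+s$, and ask for the least output entropy $H_\delta(s)$ of any sanitisation, whether or not it is a product. Up to a change of units and two additional bits, this is the least expected number of coin tosses.

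The answer depends sharply on $s$. Write $\sigma^2=n\theta(1-\theta)$. For $\delta=0$, with $m$ and $\e$ fixed and $n\to\infty$, we find
\[
H_0(s)\sim
\begin{cases}
n\left(\e\theta-\ln(1-\theta)\right)&\text{if }s=0,\\
\e\sigma\sqrt{\ln n}&\text{if $s>0$ is fixed},\\
\e\sigma\Psi(x)&\text{if $s=x\sigma$, with $x>0$ fixed},\\
\e\sigma^2/s&\text{if }\sqrt n\ll s\ll n/\ln n,
\end{cases}
\]
where $\Psi$ is an explicit function derived from the normal distribution. Thus nearly all of the randomness in the optimal mechanism is spent on the last unit of accuracy. What remains, however, is still polynomial in $n$ unless $s\ge n^{1-o(1)}$.

Section~\ref{sc:prelim} sets up the model and treats $s=\delta=0$. In Section~\ref{sc:plateau} we introduce \emph{plateau mechanisms}, which are exponential mechanisms whose weights are flattened near the input and cut off far from it. Theorem~\ref{th:lower} uses them to give a lower bound for every private mechanism. Theorem~\ref{th:main}, our main result, shows that the bound is attained up to a logarithmic term, for every $n$ and $\delta$. In Section~\ref{sc:asym} we evaluate the bound, with sharp constants for $\delta=0$ (Theorem~\ref{th:pure}) and up to constant factors for $\delta\le1/2$ (Theorem~\ref{th:approx}). Section~\ref{sc:conc} records what remains open.

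\subsection{Related work}

Randomised response is due to Warner \cite{War65} and the exponential mechanism to McSherry and Talwar \cite{MT07}. Privacy under Hamming error, with no restriction on randomness, is also studied in \cite{HLM15,WYZ16,KSS16}.

Canonne, Su and Vadhan \cite{CSV25} initiated the study of the randomness complexity of differential privacy. They answered $d$ counting queries using $\log_2d+O(1)$ expected random bits, at a polynomial cost in accuracy, and proved a matching lower bound on the bits for small privacy parameters. Ghentiyala \cite{Ghe25} gave an efficient mechanism for the same task. Closest to our work, Ghentiyala, Kamath, Kumar and Manurangsi \cite{GKKM26} showed that $O(\log d)$ bits suffice for error within a constant factor of optimal. Kalinin and Pagh \cite{KP26} separated private from public randomness and gave an entropy lower bound for a single integer statistic. Girgis et al.\ \cite{GDCFD20} studied limited randomness in the local model, where each row is randomised separately. These works measure the loss in accuracy up to constant or larger factors. The trade-off found here takes place within a factor $1+o(1)$ of the optimal error, and to our knowledge neither its upper nor its lower bound was known.

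Several of our tools have antecedents. An exponential mechanism over a random covering, scored by distance to a cell, is used in \cite{GKKM26}. That a random code makes a noise kernel nearly uniform is the basis of channel resolvability \cite{HV93}; Pathegama and Barg \cite{PB23} treat the uniform-norm version in binary Hamming space. Our lower bound averages over a random chain, as in Lubell's proof of Sperner's theorem \cite{Lub66}. It then passes to extreme points, as is common in the design of optimal private mechanisms \cite{KOV14}.

\section{Preliminaries}\label{sc:prelim}

\subsection{Database model}

We follow the model of \cite{HLM16}. The set of categories $D$ has $m+1\ge2$ elements, and a database is a vector $\md\in D^n$. We write $\h(\md,\md')$ for Hamming distance, and $\md\sim\md'$ when this distance is $1$. The number of databases at distance $k$ from a given one is
\[
N_k=\binom nk m^k .
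\]
Throughout, $m$ and $\e>0$ are fixed, and unspecified constants may depend on them. We write $z_+=\max\{z,0\}$, and $u\asymp v$ if $u/v$ lies between two positive constants. For numerical quantities, $u\sim v$ means $u/v\to1$.

\subsection{Response mechanism and differential privacy}

A mechanism is a family $\{X_\md\mid\md\in D^n\}$ of $D^n$-valued random variables. We put $P_\md(\mx)=\Prob(X_\md=\mx)$.

\begin{definition}[Differential privacy]
Let $0\le\delta\le1$. A mechanism is $(\e,\delta)$-differentially private if $\Prob(X_\md\in A)\le e^\e\Prob(X_{\md'}\in A)+\delta$ whenever $\md\sim\md'$ and $A\subseteq D^n$.
\end{definition}

By choosing the worst set $A$, this is equivalent to
\begin{equation}\label{eq:dp}
\sum_{\mx\in D^n}\left(P_\md(\mx)-e^\e P_{\md'}(\mx)\right)_+\le\delta\qquad\text{for all }\md\sim\md'.
\end{equation}

\subsection{Error and entropy}

The error and the entropy of a mechanism are
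\[
\E=\max_{\md}\Ex[\h(X_\md,\md)],\qquad
\Ent=\max_{\md}\sum_\mx P_\md(\mx)\ln\frac1{P_\md(\mx)},
\]
with $0\ln(1/0)=0$. Knuth and Yao \cite{KY76} proved that the least expected number of fair coin tosses needed to sample a finite distribution lies between its entropy in bits and that entropy plus $2$. The least expected number needed to run a mechanism on its worst input therefore lies between $\Ent/\ln2$ and $\Ent/\ln2+2$. All randomness is counted: there is no free public seed.

The error bound in the next proposition is standard (cf.\ \cite{HLM15,HLM16,WYZ16}). We give the proof because we need the case of equality.

\begin{proposition}[Optimal error]\label{pr:opt}
The least error of an $(\e,\delta)$-differentially private mechanism is $\E^*$. If $\delta=0$, the only mechanism attaining it is $P_\md(\mx)=(1-\theta)^ne^{-\e\h(\md,\mx)}$, which has entropy $n(\e\theta-\ln(1-\theta))$.
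\end{proposition}

\begin{proof}
Fix all input rows except row $i$. Let $p_{ab}$ be the probability that output row $i$ is $b$ when input row $i$ is $a$, and let $u=\sum_ap_{aa}$. Summing $p_{aa}\le e^\e p_{ba}+\delta$ over all $a\ne b$ gives
\[
mu\le e^\e(m+1-u)+m(m+1)\delta,
\]
that is, $1-u/(m+1)\ge\theta(1-\delta)$. Averaging over the other rows and summing over $i$ gives $\E\ge\E^*$. The optimal product sanitisation of \cite{HLM16} attains this value.

Suppose that $\delta=0$ and $\E=\E^*$. Then every inequality $p_{aa}\le e^\e p_{ba}$ above is an equality. Each is a sum of pointwise privacy inequalities, so $P_\md(\mx)=e^\e P_{\md'}(\mx)$ whenever $\md$ and $\md'$ differ only in row $i$ and $x_i=d_i$. Hence $P_\md(\mx)=P_\mx(\mx)e^{-\e\h(\md,\mx)}$. The matrix $(e^{-\e\h(\md,\mx)})$ is a tensor power of the invertible matrix $(1-e^{-\e})I+e^{-\e}\mathbf 1\mathbf 1^T$. The equations $\sum_\mx P_\md(\mx)=1$ therefore have only the solution $P_\mx(\mx)=(1-\theta)^n$. The entropy follows from $\Ex[\h(X_\md,\md)]=n\theta$.
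\end{proof}

\begin{definition}[Least entropy]
For $s\ge0$, $H_\delta(s)$ is the minimum of $\Ent$ over all $(\e,\delta)$-differentially private mechanisms with $\E\le\E^*+s$.
\end{definition}

\textbf{Remark:} Product sanitisations gain almost nothing from a small excess error. If $\delta=0$ and $s=o(n)$, compactness and Proposition~\ref{pr:opt} for one row force the one-row mechanism to converge to randomised response. The entropy is then $(1+o(1))H_0(0)$.

\section{Plateau mechanisms}\label{sc:plateau}

In this section we reduce the calculation of $H_\delta(s)$ to a small linear programme. We first define the mechanisms that index its variables, then prove the lower bound, and finally construct a mechanism that nearly attains it.

\subsection{Response mechanism}

\begin{definition}[Plateau mechanism]
For integers $0\le r\le t\le n$, the \emph{plateau profile} $f_{r,t}$ is
\[
f_{r,t}(k)=
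\begin{cases}
e^{-\e(k-r)_+}&\text{if }0\le k\le t,\\
0&\text{if }t<k\le n.
\end{cases}
\]
With $Z_{r,t}=\sum_kN_kf_{r,t}(k)$, the \emph{plateau mechanism} is $P_\md(\mx)=f_{r,t}(\h(\md,\mx))/Z_{r,t}$.
\end{definition}

The pair $(0,n)$ gives the mechanism of Proposition~\ref{pr:opt}, and $(0,0)$ releases the input unchanged. In general, $k$ rows are altered with probability $w_k=N_kf_{r,t}(k)/Z_{r,t}$. Put $\beta=(e^\e-1)/(e^\e+m)$ and define
\begin{align*}
\E_{r,t}&=\sum_kkw_k, & \delta_{r,t}&=\left(1-\frac tn\right)w_t,\\
R_{r,t}&=\e\sum_k(k-r)_+w_k, & s_{r,t}&=\beta\sum_{k\le r}kw_k .
\end{align*}
The entropy of the plateau mechanism is $R_{r,t}+\ln Z_{r,t}$. We will see that the second term can be almost entirely removed.

\begin{proposition}[Privacy and error]\label{pr:plateau}
For the plateau mechanism and $\md\sim\md'$, the terms of (\ref{eq:dp}) vanish outside
\[
T_{\md,\md'}=\{\mx\mid\h(\md,\mx)=t,\ \h(\md',\mx)=t+1\},
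\]
and $\Prob(X_\md\in T_{\md,\md'})=\delta_{r,t}$. The mechanism is thus $(\e,\delta_{r,t})$-differentially private. Its error is
\begin{equation}\label{eq:err}
\E_{r,t}=n\theta(1-\delta_{r,t})+s_{r,t}.
\end{equation}
\end{proposition}

\begin{proof}
Consecutive positive values of the profile differ by a factor of at most $e^\e$, which gives the first claim. The second follows from $|T_{\md,\md'}|=\binom{n-1}{t}m^t=(1-t/n)N_t$.

Since $(k+1)N_{k+1}=m(n-k)N_k$ and $\theta/(1-\theta)=me^{-\e}$, we have, for $0\le k<n$,
\begin{equation}\label{eq:flow}
(1-\theta)(k+1)w_{k+1}-\theta(n-k)w_k=
\begin{cases}
\beta(k+1)w_{k+1}&\text{if }k<r,\\
-n\theta\delta_{r,t}&\text{if }k=t,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
The left-hand sides sum to $\E_{r,t}-n\theta$, and (\ref{eq:err}) follows.
\end{proof}

\begin{definition}[Plateau programme]
For $s\ge0$, $\Lambda_\delta(s)$ is the minimum of $\sum\pi_{r,t}R_{r,t}$ over probability vectors $(\pi_{r,t})_{0\le r\le t\le n}$ satisfying
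\begin{equation}\label{eq:lp}
\sum\pi_{r,t}\delta_{r,t}\le\delta,\qquad\sum\pi_{r,t}\E_{r,t}\le\E^*+s.
\end{equation}
\end{definition}

The programme is feasible, as we may put weight $\delta$ on $(0,0)$ and $1-\delta$ on $(0,n)$. Its value is convex and non-increasing in $s$, and lies in $[0,\e n]$. By (\ref{eq:err}), every feasible $\pi$ satisfies
\begin{equation}\label{eq:slack}
\sum\pi_{r,t}s_{r,t}\le s.
\end{equation}
Conversely, $\pi$ is feasible if (\ref{eq:slack}) holds and $\sum\pi_{r,t}\delta_{r,t}=\delta$.

\subsection{Lower bound for general mechanisms}

We cannot restrict attention to symmetric mechanisms, because averaging a mechanism over the symmetries of $D^n$ can greatly increase its entropy. Instead we follow the probability of a single output as the input moves away from it one row at a time. This leads to the following optimisation over sequences.

\begin{lemma}[Extremal profiles]\label{lm:profile}
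Let $\lambda,\mu\ge0$ and $\omega\in\mathbb R$. For $f=(f_0,\dots,f_n)\in[0,1]^{n+1}$, let
\[
G(f)=\sum_{k=0}^nN_kf_k\left(\ln\frac1{f_k}+\lambda k-\omega\right)
+\mu\sum_{k=0}^{n-1}\left(1-\frac kn\right)N_k\left(f_k-e^\e f_{k+1}\right)_+ .
\]
Then $G$ attains its minimum at the zero vector or at a plateau profile.
\end{lemma}

\begin{proof}
The hyperplanes $f_k=e^\e f_{k+1}$ cut the cube into polytopes, on each of which $G$ is continuous and concave. Some minimiser is therefore a vertex of one of these polytopes. Split its indices into maximal intervals within which $f_k=e^\e f_{k+1}$. If the first entry of such an interval were in $(0,1)$, we could multiply the interval by any factor close to $1$ and remain in the polytope. This is impossible at a vertex. Hence there is a minimiser with the following property:
\begin{equation}\label{eq:star}
\text{every entry is $0$, or $1$, or $e^{-\e}$ times its predecessor.}
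\end{equation}
Among such minimisers choose $f$ with the most entries equal to $1$. A non-increasing sequence satisfying (\ref{eq:star}) is zero or a plateau profile, so it suffices to show that $f$ is non-increasing.

Suppose not, and let $j$ be the first index with $f_j>f_{j-1}$. Put $z=f_{j-1}$. Then $f_j=1$, $z<1$, and $f_k\ge z$ for all $k<j$. Let $a_k=\lambda k-\omega$, which is non-decreasing in $k$, and let
\[
\chi(y)=\frac{y\ln(1/y)}{1-y}\qquad(0\le y<1).
\]
The function $\chi$ is increasing, since $\chi'(y)=(y-1-\ln y)/(1-y)^2$. We distinguish two cases.
\begin{enumerate}
\item $a_j\le\chi(z)$. For each $k<j$ with $f_k<1$ we have $a_k\le\chi(f_k)$, which rearranges to $a_k\le f_k(\ln(1/f_k)+a_k)$. Replacing $f_0,\dots,f_{j-1}$ by $1$ therefore increases no term in the first sum of $G$. In the second sum, the terms with $k<j$ become zero and the others are unchanged. We obtain a minimiser satisfying (\ref{eq:star}) with more entries equal to $1$, a contradiction.

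\item $a_j>\chi(z)$. Multiply $f_j,\dots,f_n$ by $z$. For $k\ge j$ with $f_k>0$, term $k$ of the first sum changes by
\[
N_k(1-z)f_k\left(\chi(z)-\ln\frac1{f_k}-a_k\right)<0,
\]
and $k=j$ is one such index. In the second sum, the terms with $k\ge j$ are multiplied by $z$, and term $j-1$ is still zero. So $G$ decreases, which is again a contradiction.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}[Lower bound]\label{th:lower}
For all $n\ge1$, $0\le\delta\le1$ and $s\ge0$, we have $H_\delta(s)\ge\Lambda_\delta(s)$.
\end{theorem}

\begin{proof}
By linear programming duality, there are $\lambda,\mu\ge0$ such that
\[
\Lambda_\delta(s)=\omega-\lambda(\E^*+s)-\mu\delta,\qquad
\omega=\min_{r,t}\left(R_{r,t}+\lambda\E_{r,t}+\mu\delta_{r,t}\right).
\]
With these parameters, $G(0)=0$ and
\[
G(f_{r,t})=Z_{r,t}\left(R_{r,t}+\lambda\E_{r,t}+\mu\delta_{r,t}-\omega\right)\ge0.
\]
By Lemma~\ref{lm:profile}, $G\ge0$ on the whole cube.

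Now take any $(\e,\delta)$-differentially private mechanism with $\E\le\E^*+s$. Choose $\mx\in D^n$ uniformly and put $\md^0=\mx$. Obtain $\md^1,\dots,\md^n$ by changing the rows one at a time, in a uniformly random order, each to a uniformly random different value. Let $F_k=P_{\md^k}(\mx)$.

The pair $(\mx,\md^k)$ is uniform on the $(m+1)^nN_k$ pairs at distance $k$. So, for any function $g$,
\[
\Ex\sum_kN_k\,g(k,F_k)=\frac1{(m+1)^n}\sum_{\md}\sum_{\mx}g\left(\h(\md,\mx),P_\md(\mx)\right).
\]
In particular,
\[
\Ex\sum_kN_kF_k=1,\qquad
\Ex\sum_kN_kkF_k\le\E^*+s,\qquad
\Ex\sum_kN_kF_k\ln\frac1{F_k}\le\Ent .
\]
Similarly, $(\mx,\md^k,\md^{k+1})$ is uniform on the triples $(\mx,\md,\md')$ with $\md\sim\md'$, $\h(\md,\mx)=k$ and $\h(\md',\mx)=k+1$. There are $(m+1)^nN_k(n-k)m$ of these. Average (\ref{eq:dp}) over the $(m+1)^nnm$ ordered pairs of neighbours, and keep only the terms in which $\md'$ is further from $\mx$ than $\md$ is. This gives
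\[
\Ex\sum_{k<n}\left(1-\frac kn\right)N_k\left(F_k-e^\e F_{k+1}\right)_+\le\delta .
\]
Combining these four relations,
\[
0\le\Ex\,G(F)\le\Ent+\lambda(\E^*+s)-\omega+\mu\delta=\Ent-\Lambda_\delta(s).\qedhere
\]
\end{proof}

\begin{corollary}[Exact optimality]\label{cr:exact}
$H_\delta(0)\ge\e n\theta(1-\delta)$.
\end{corollary}

\begin{proof}
We have $s_{r,t}>0$ whenever $r\ge1$. If $s=0$, then (\ref{eq:slack}) confines a feasible $\pi$ to pairs with $r=0$. For these, $R_{0,t}=\e\E_{0,t}=\e n\theta(1-\delta_{0,t})$. Now average and apply Theorem~\ref{th:lower}.
\end{proof}

\subsection{Optimal mechanism}

To remove the term $\ln Z_{r,t}$ from the entropy, we restrict the outputs to a sparse random set. The total weight then varies slightly with the input, and renormalising could increase $\e$. We avoid this by giving the leftover probability to one additional output.

\begin{lemma}[Sparse realisation]\label{lm:sparse}
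For every pair $(r,t)$ and $0<\eta\le1$, there is an $(\e,\delta_{r,t})$-differentially private mechanism with
\[
\E\le\E_{r,t}+\eta,\qquad\Ent\le R_{r,t}+O\left(\ln(2n/\eta)\right).
\]
\end{lemma}

\begin{proof}
Let $\kappa=\min\{\tanh(\e/2),\,\eta/(3n^2)\}$.

Suppose first that $0<\delta_{r,t}<\kappa$. Then $t<n$ and $w_t<n\kappa<1/n$, while $w_k\ge1/n$ for some $k\le t$. The sequence $N_kf_{r,n}(k)/Z_{r,t}$ is log-concave and agrees with $w_k$ for $k\le t$, so it decreases from $t$ onwards. Its sum over $k>t$ is at most $(n-t)w_t<n\kappa$. As $Z_{r,n}\ge Z_{r,t}$, it follows that
\[
\E_{r,n}\le\E_{r,t}+n^2\kappa,\qquad R_{r,n}\le R_{r,t}+\e n^2\kappa,\qquad\delta_{r,n}=0 .
\]
At these additive costs we replace $t$ by $n$. From now on, then, either $t=n$ or $\delta_{r,t}\ge\kappa$.

Write $f=f_{r,t}$ and $Z=Z_{r,t}$, let $P_\md$ be the plateau mechanism, and set
\[
K=\min\left\{Z,\ 3\kappa^{-4}\ln\left(4(m+1)^n(nm+3)\right)\right\}\ge1 .
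\]
Form $\mathcal C\subseteq D^n$ by including each point independently with probability $K/Z$. Let $Q_\md(\mx)=f(\h(\md,\mx))/K$ for $\mx\in\mathcal C$, and $Q_\md(\mx)=0$ otherwise. For each $\md$ consider the following $nm+3$ functions $g:D^n\to[0,1]$:
\[
1,\qquad\frac{\h(\md,\cdot)}n,\qquad\frac{(\h(\md,\cdot)-r)_+}n,\qquad\mathbf 1_{T_{\md,\md'}}\quad(\md'\sim\md).
\]
We claim that $\mathcal C$ can be chosen so that, for all $\md$ and all these $g$,
\begin{equation}\label{eq:conc}
\left|\sum_\mx Q_\md(\mx)g(\mx)-\sum_\mx P_\md(\mx)g(\mx)\right|\le\kappa^2 .
\end{equation}
This is trivial if $K=Z$. Otherwise, $K\sum_\mx Q_\md(\mx)g(\mx)$ is a sum of independent $[0,1]$-valued variables with mean $K\sum_\mx P_\md(\mx)g(\mx)\le K$. By Bernstein's inequality, each instance of (\ref{eq:conc}) fails with probability at most $2e^{-\kappa^4K/3}$. These probabilities sum to at most $1/2$, which proves the claim.

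Fix such a set $\mathcal C$. On input $\md$, output $\mx$ with probability $(1-\kappa)Q_\md(\mx)$, and output a symbol $\bot$ with the remaining probability. By (\ref{eq:conc}), the probability of $\bot$ lies in $[\kappa-\kappa^2,\kappa+\kappa^2]$. It varies with the input by a factor of at most $(1+\kappa)/(1-\kappa)\le e^\e$, so it contributes nothing to (\ref{eq:dp}). By Proposition~\ref{pr:plateau}, only $T_{\md,\md'}$ can contribute. This set is empty if $t=n$, and otherwise contributes at most
\[
(1-\kappa)(\delta_{r,t}+\kappa^2)\le(1-\kappa)(1+\kappa)\delta_{r,t}\le\delta_{r,t}.
\]

An output $\mx\ne\bot$ of positive probability has probability at least $e^{-\e(\h(\md,\mx)-r)_+}/(2K)$. By (\ref{eq:conc}), the entropy is therefore at most
\[
R_{r,t}+\e n\kappa^2+\ln(2K)+1 .
\]
Finally, replace $\bot$ by a fixed database. This preserves privacy and does not increase entropy. The error is at most $\E_{r,t}+n\kappa^2+n(\kappa+\kappa^2)\le\E_{r,t}+2n\kappa$. Including the cost of the first step, the error has grown by at most $3n^2\kappa\le\eta$, and the entropy exceeds the original $R_{r,t}$ by at most $\e+\ln(2K)+1=O(\ln(2n/\eta))$.
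\end{proof}

\textbf{Remark:} The set $\mathcal C$ is a fixed part of the mechanism, and the guarantees hold for every input. Its random choice serves only to prove existence.

We can now prove the main result.

\begin{theorem}[Optimality]\label{th:main}
There is a constant $C=C(m,\e)$ such that, for all $n\ge1$, $0\le\delta\le1$ and $s>0$,
\[
\Lambda_\delta(s)\le H_\delta(s)\le\Lambda_\delta(s)+C\ln\frac{2n}{\min\{s,1\}} .
\]
\end{theorem}

\begin{proof}
The first inequality is Theorem~\ref{th:lower}. For the second, put $\eta=\min\{s,1\}/n$. By convexity,
\[
\Lambda_\delta(s-\eta)\le\left(1-\frac\eta s\right)\Lambda_\delta(s)+\frac\eta s\Lambda_\delta(0)\le\Lambda_\delta(s)+\e .
\]
Apart from non-negativity, the programme has three constraints. It therefore has an optimal solution $\pi$ at $s-\eta$ with at most three non-zero entries. Draw $(r,t)$ from $\pi$ and run the corresponding mechanism of Lemma~\ref{lm:sparse}. By (\ref{eq:lp}), the mixture is $(\e,\delta)$-differentially private and has error at most $\E^*+s$. Its entropy is at most $\ln3+\Lambda_\delta(s-\eta)+O(\ln(2n/\eta))$.
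\end{proof}

\textbf{Remark:} The additional term must depend on $s$. Indeed, $\Lambda_0(0)=\e n\theta$, whereas compactness and Proposition~\ref{pr:opt} give $H_0(s)\to n(\e\theta-\ln(1-\theta))$ as $s\to0$ with $n$ fixed.

\section{Large databases}\label{sc:asym}

We now evaluate the programme as $n\to\infty$. Fix $A>0$ and assume $s\ge n^{-A}$, so that $H_\delta(s)=\Lambda_\delta(s)+O(\ln n)$. Constants in this section may also depend on $A$, but not on $s$ or $\delta$.

Let $Y$ be binomial with parameters $n$ and $\theta$, and let $b_k=\Prob(Y=k)$. For $k\le t$, the weights $w_k$ are proportional to $b_ke^{-\e(r-k)_+}$. We will make repeated use of the ratios
\begin{equation}\label{eq:rho}
\rho_k=\frac{b_{k+1}}{b_k}=1+\frac{n\theta+\theta-k-1}{(1-\theta)(k+1)},
\end{equation}
which decrease with $k$.

\subsection{Mechanisms with $\delta=0$}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\nu(a)=\varphi(a)/(1-\Phi(a))$. This is a bijection from $\mathbb R$ to $(0,\infty)$, and it satisfies $0<\nu'<1$ and $\nu''>0$ \cite{Sam53}. Define
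\[
\Psi(x)=x-\nu^{-1}(x)\qquad(x>0).
\]
In words, condition a standard normal variable to exceed a threshold, chosen so that the conditional mean is $x$. Then $\Psi(x)$ is the mean overshoot. The function $\Psi$ is positive, decreasing and convex, and the usual normal tail estimates give
\begin{equation}\label{eq:psi}
\Psi(x)\sim\sqrt{2\ln(1/x)}\quad(x\to0),\qquad\Psi(x)\sim1/x\quad(x\to\infty).
\end{equation}
In particular, $x_n\sim y_n$ implies $\Psi(x_n)\sim\Psi(y_n)$.

When $\delta=0$, only pairs with $t=n$ can be used. We abbreviate $s_{r,n}$ and $R_{r,n}$ to $s_r$ and $R_r$.

\begin{lemma}[Normal approximation]\label{lm:normal}
Fix $B>0$, and let $r_-=\lfloor n\theta-B\sigma\sqrt{\ln n}\rfloor$ and $r_+=\lceil n\theta+n/\ln n\rceil$. Uniformly for $r_-\le r\le r_+$, with $a=(r-n\theta)/\sigma$,
\[
s_r\sim\sigma\nu(a),\qquad R_r\sim\e\sigma(\nu(a)-a)\sim\e\sigma\Psi(s_r/\sigma).
\]
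\end{lemma}

\begin{proof}
Consider any sequence $r=r(n)$ in this range. By (\ref{eq:rho}), $b_{r+j}/b_r\to1$ for each fixed integer $j$, so $b_r=o(\Prob(Y\ge r))$. Also, for large $n$, $b_{r-j}/b_r\le\rho_{r-1}^{-j}\le e^{\e j/2}$ for all $0\le j\le r$. By dominated convergence,
\[
\sum_{k\le r}b_ke^{-\e(r-k)}=O(b_r),\qquad
\sum_{k\le r}kb_ke^{-\e(r-k)}\sim\frac{n\theta\,b_r}{1-e^{-\e}} .
\]
Since $\beta/(1-e^{-\e})=1-\theta$, we obtain
\[
s_r\sim\sigma^2\frac{b_r}{\Prob(Y\ge r)},\qquad R_r\sim\e\,\Ex[Y-r\mid Y\ge r].
\]
It remains to show that
\begin{equation}\label{eq:bin}
\frac{b_r}{\Prob(Y\ge r)}\sim\frac{\nu(a)}\sigma,\qquad\Ex[Y-r\mid Y\ge r]\sim\sigma(\nu(a)-a).
\end{equation}
We use the local limit theorem, $b_r\sim\varphi(a)/\sigma$ for $a=o(n^{1/6})$ \cite[Ch.~VII]{Fel68}. Passing to subsequences, there are three cases.
\begin{enumerate}
\item $a$ has a finite limit. Then (\ref{eq:bin}) follows from the local and central limit theorems, as $(Y-n\theta)/\sigma$ has variance $1$ and so is uniformly integrable.

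\item $a\to-\infty$. Here $|a|=O(\sqrt{\ln n})$, so the local limit theorem applies. Moreover $\Prob(Y\ge r)\to1$, $\nu(a)\sim\varphi(a)$, and $\Ex(Y-r)_+=\sigma(|a|+O(1))$. This gives (\ref{eq:bin}).

\item $a\to\infty$. Put $u=a/\sigma$, which tends to $0$. For each fixed $T$, (\ref{eq:rho}) gives $1-\rho_k\sim u$ uniformly for $r\le k\le r+T/u$. Thus $b_{r+j}/b_r\sim e^{-uj}$ for $0\le j\le T/u$. For large $n$ we also have $b_{r+j}/b_r\le\rho_r^j\le e^{-uj/2}$ for all $j\ge0$. Hence $\sum_{j\ge0}b_{r+j}\sim b_r/u$ and $\sum_{j\ge0}jb_{r+j}\sim b_r/u^2$. As $\nu(a)\sim a$ and $\nu(a)-a\sim1/a$, this is (\ref{eq:bin}).\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}[Entropy for $\delta=0$]\label{th:pure}
Uniformly for $s\ge n^{-A}$,
\[
H_0(s)=(1+o(1))\,\e\sigma\Psi(s/\sigma)+O(\ln n).
\]
\end{theorem}

\begin{proof}
It suffices to prove this for $\Lambda_0(s)$. We apply Lemma~\ref{lm:normal} with $B=2\sqrt{A+1}$. At the two ends of its range it gives
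\[
s_{r_-}=O(\sigma n^{-2(A+1)})=o(n^{-A}),\qquad s_{r_+}\sim n/\ln n,\qquad R_{r_+}=O(\ln n).
\]

For the upper bound, take the largest $r\in[r_-,r_+]$ with $s_r\le s$, so that $\Lambda_0(s)\le R_r$. If $r=r_+$ we are done. Otherwise $s_r\le s<s_{r+1}$. In this range $(\ln\nu)'(a)=\nu(a)-a=O(\sqrt{\ln n})$, so $\nu(a+1/\sigma)\sim\nu(a)$. Hence $s_r\sim s$, and $R_r\sim\e\sigma\Psi(s/\sigma)$.

For the lower bound, put $x_0=n^{-A-1}$. We claim that, uniformly for $0\le r\le n$,
\begin{equation}\label{eq:allr}
R_r\ge(1-o(1))\,\e\sigma\Psi(s_r/\sigma+x_0)-O(\ln n).
\end{equation}
For $r_-\le r\le r_+$ this follows from the lemma, as $\Psi$ is decreasing. For $r<r_-$ and large $n$, we have
\[
R_r\ge\e(\E_{r,n}-r)\ge\e(n\theta-r)\ge\e B\sigma\sqrt{\ln n}\ge\e\sigma\Psi(x_0).
\]
For $r>r_+$, note that $f_{r+1,n}(k)/f_{r,n}(k)$ is non-decreasing in $k$, so $s_r=\E_{r,n}-n\theta$ is non-decreasing in $r$. Then $\sigma\Psi(s_r/\sigma)\le\sigma\Psi(s_{r_+}/\sigma)=O(\ln n)$, and (\ref{eq:allr}) holds because $R_r\ge0$.

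Average (\ref{eq:allr}) over an optimal $\pi$. Jensen's inequality and (\ref{eq:slack}) give
\[
\Lambda_0(s)\ge(1-o(1))\,\e\sigma\Psi(s/\sigma+x_0)-O(\ln n).
\]
Since $x_0=o(s/\sigma)$, the result follows.
\end{proof}

Together with (\ref{eq:psi}) and Proposition~\ref{pr:opt}, this gives the four regimes stated in the introduction.

\begin{example}[Categorical data]
Take five categories and $e^\e=6$, so that $\theta=0.4$, and let $n=10^6$ and $\delta=0$. The optimal mechanism alters $400{,}000$ rows on average and needs about $1.77$ million random bits. For $r=400{,}000$, the approximations of Lemma~\ref{lm:normal} give $s_r\approx391$ and $R_r/\ln2\approx1{,}010$. With $\eta=1$, the additional entropy in Lemma~\ref{lm:sparse} is below $200$ bits. On these approximations, raising the error by $0.1\%$ lowers the requirement to about $1{,}200$ bits.
\end{example}

\subsection{Mechanisms with $\delta>0$}

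When $\delta>0$ the cut-off $t$ becomes available, and it can confine the number of altered rows to a short window.

\begin{lemma}[Short windows]\label{lm:window}
Let $n$ be large and $3(\sqrt n+s)\le v\le n\theta/2$, and put $L=\ln(v/s)$. There is a pair $(r,t)$ with
\[
s_{r,t}\le s,\qquad v\le n\theta\delta_{r,t}\le2v,\qquad R_{r,t}=O\left(\min\{\sqrt{nL},\,nL/v\}\right).
\]
\end{lemma}

\begin{proof}
Note that $1\le L=O(\ln n)$. For a constant $B\ge1$ to be chosen, let
\[
t=\lfloor n\theta-v\rfloor,\qquad J=\left\lceil B\min\{\sqrt{nL},\,nL/v\}\right\rceil,\qquad r=t-J.
\]
Then $R_{r,t}\le\e J$ and $J\ge n/v$, and $r\ge n\theta/4$ for large $n$. By (\ref{eq:rho}), $\rho_k\ge1+v/n$ for all $k<t$, and
\[
\ln\frac{w_{k+1}}{w_k}=\ln\rho_k\asymp\frac{v+t-k}n\qquad(r\le k<t),
\]
with constants independent of $B$. Since $n/v\le v$, we get $w_{t-j}\asymp w_t$ for $0\le j\le n/v$, and so $w_t=O(v/n)$. For some constant $c>0$ we also get
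\[
w_r\le w_te^{-c(vJ+J^2)/n}\le w_te^{-cBL}.
\]
For $k<r$ we have $w_{k+1}/w_k=e^\e\rho_k\ge e^\e$. Therefore
\[
s_{r,t}\le\frac{nw_r}{1-e^{-\e}}=O(ve^{-cBL}),
\]
which is at most $ve^{-L}=s$ once $B$ is large enough.

Finally, $w_{k+1}/w_k\ge1+v/n$ for all $k<t$. Comparison with a geometric distribution gives $0\le t-\E_{r,t}\le n/v$. By (\ref{eq:err}), $n\theta\delta_{r,t}=n\theta-\E_{r,t}+s_{r,t}$ lies between $v$ and $v+1+n/v+s\le2v$.
\end{proof}

\begin{theorem}[Entropy for $\delta\le1/2$]\label{th:approx}
Let $0\le\delta\le1/2$ and $s\ge n^{-A}$, and put
\[
\tau=\sqrt n+n\delta,\qquad\ell=\ln\left(1+\frac\tau s\right),\qquad M=\min\left\{\sqrt{n\ell},\ \frac{n\ell}\tau\right\}.
\]
There are constants $c,C>0$ such that, for large $n$,
\[
cM-C\le H_\delta(s)\le C(M+\ln n).
\]
\end{theorem}

\begin{proof}
Again it suffices to treat $\Lambda_\delta(s)$.

\emph{Upper bound.} We have $M\le n/s$, and $\Lambda_\delta$ is non-increasing, so we may assume that $s\le n\theta/13$. In each of two cases we build a $\pi$ that satisfies (\ref{eq:slack}) and $\sum\pi_{r,t}\delta_{r,t}=\delta$.
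\begin{enumerate}
\item $n\theta\delta\ge6(\sqrt n+s)$. Apply Lemma~\ref{lm:window} with $v=n\theta\delta/2$ and with $v=n\theta\delta$. The first pair has $\delta_{r,t}\le\delta$ and the second has $\delta_{r,t}\ge\delta$, so a mixture of the two is feasible. For both, $v\asymp\tau$ and $L\asymp\ell$, so $R_{r,t}=O(M)$.

\item $n\theta\delta<6(\sqrt n+s)$. Apply Lemma~\ref{lm:window} with $v=6(\sqrt n+s)$. The resulting pair has $\delta_{r,t}\ge\delta$, and we mix it with an optimal solution for $\Lambda_0(s)$. By Theorem~\ref{th:pure}, the value of the mixture is
\[
O\left(\min\{\sqrt{nL},\,nL/v\}+\sigma\Psi(s/\sigma)+\ln n\right).
\]
If $s\le\sqrt n$, then $\tau\asymp v\asymp\sqrt n$, and the first two terms and $M$ are all of order $\sqrt{n\ln(1+\sqrt n/s)}$. If $s>\sqrt n$, then $\tau=O(s)$, $\ell\asymp\tau/s$ and $L\asymp1$, and all three are of order $n/s$.
\end{enumerate}

\emph{Lower bound.} Draw $(r,t)$ from an optimal $\pi$, and then draw $U$ from the corresponding weights $w_k$. Thus $\Lambda_\delta(s)=\e\,\Ex(U-r)_+$. Let $W_k=\Prob(U=k)$.

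We first bound the lower tail of $U$. Summing (\ref{eq:flow}) over $k<j$ and averaging over $\pi$ gives
\[
\sum_{k<j}(n\theta-k)W_k\le n\theta\delta+(1-\theta)jW_j .
\]
Among the $\lceil\sqrt n\rceil$ largest integers not exceeding $n\theta$ there is a $j$ with $W_j\le1/\sqrt n$. For this $j$ the right-hand side is at most $n\theta\delta+\sqrt n$, and every term on the left is non-negative. Put $\Delta=\frac32(n\theta\delta+\sqrt n)\le\frac32\tau$. Then $n\theta-\Delta<j$, so
\begin{equation}\label{eq:tail}
\Prob(U\le n\theta-\Delta)\le\tfrac23 .
\end{equation}

Let $J=\lfloor c_0M\rfloor$, where $c_0\in(0,1)$ is a small constant; we may assume $J\ge1$. Call a pair \emph{central} if $r>n\theta-\Delta-J$. As $\delta\le1/2$ and $J=O(\sqrt{n\ln n})$, a central pair has $r\ge n\theta/5$ for large $n$.

For $k\le r$ the weights $w_k$ are proportional to $N_k$, and $N_k\ge N_{r-k}$ when $r/2\le k\le r$. Hence $s_{r,t}\ge\frac12\beta r\sum_{k\le r}w_k$. With (\ref{eq:rho}), this shows that every central pair satisfies
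\[
\sum_{k\le r}w_k\le\frac{C_0s_{r,t}}n,\qquad
w_{k+1}\le\left(1+\frac{C_0(\Delta+J)}n\right)w_k\quad(k\ge r),
\]
for a constant $C_0$ independent of $c_0$. Using (\ref{eq:slack}), we obtain
\[
\Prob\left((r,t)\text{ is central},\ U<r+J\right)\le\frac{C_0sJ}n\exp\left(\frac{C_0(\Delta+J)J}n\right).
\]
By the definition of $M$, we have $(\Delta+J)J/n\le3c_0\ell$ and $sJ/n\le c_0\ell/(e^\ell-1)$. If $c_0\le1/(6C_0)$, the probability is therefore at most
\[
\frac16\cdot\frac{\ell e^{\ell/2}}{e^\ell-1}\le\frac16 .
\]
If the pair is not central and $U<r+J$, then $U\le n\theta-\Delta$. So (\ref{eq:tail}) gives $\Prob(U\ge r+J)\ge1/6$, and $\Lambda_\delta(s)\ge\e J/6$.
\end{proof}

\textbf{Discussion:} Taking $s=1$ gives, uniformly for $0<\delta\le1/2$,
\[
H_\delta(1)\asymp\min\left\{\sqrt{n\ln n},\ \frac{\ln n}\delta\right\},
\]
whereas $H_\delta(0)\asymp n$ by Corollary~\ref{cr:exact}. For fixed $\delta$, a single additional incorrect row thus reduces the randomness exponentially. On the other hand, a positive $\delta$ changes the order of $H_\delta(1)$ only when $\delta\gg\sqrt{(\ln n)/n}$. This is far above the values $\delta<1/n$ that are usually considered acceptable.

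\section{Conclusion}\label{sc:conc}

The least entropy of a private sanitisation with a prescribed Hamming error is the value of a linear programme over plateau mechanisms, up to an additive logarithmic term. A mixture of at most three such mechanisms, each restricted to a sparse set of outputs, achieves this. For $\delta=0$ the trade-off is described, with sharp constants, by the mean overshoot of a normal variable.

Two questions are not settled here. When $s$ is of order $n/\ln n$ or more, we show that $O(\ln n)$ bits suffice but do not determine whether fewer will do. Also, the sets in Lemma~\ref{lm:sparse} are not explicit and may be exponentially large, and we do not know whether the trade-off can be attained in polynomial time.

\begin{thebibliography}{99}

\bibitem{CSV25} C.~L. Canonne, F.~E. Su, S.~P. Vadhan, The randomness complexity of differential privacy, ITCS 2025, LIPIcs 325, 27:1--27:21.

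\bibitem{Dwo06} C.~Dwork, Differential privacy, ICALP 2006, 1--12.

\bibitem{Fel68} W.~Feller, An Introduction to Probability Theory and Its Applications, Vol.~I, 3rd ed., Wiley, 1968.

\bibitem{GL20} S.~L. Garfinkel, P.~Leclerc, Randomness concerns when deploying differential privacy, WPES 2020.

\bibitem{Ghe25} S.~Ghentiyala, Efficient derandomization of differentially private counting queries, arXiv:2510.16959.

\bibitem{GKKM26} S.~Ghentiyala, P.~Kamath, R.~Kumar, P.~Manurangsi, Overcoming the randomness-utility trade-off in answering differentially private linear queries, arXiv:2609.02880.

\bibitem{GDCFD20} A.~M. Girgis, D.~Data, K.~Chaudhuri, C.~Fragouli, S.~N. Diggavi, Successive refinement of privacy, IEEE J. Sel. Areas Inf. Theory 1 (2020).

\bibitem{HV93} T.~S. Han, S.~Verd\'u, Approximation theory of output statistics, IEEE Trans. Inf. Theory 39 (1993) 752--772.

\bibitem{HLM15} N.~Holohan, D.~J. Leith, O.~Mason, Differential privacy in metric spaces: numerical, categorical and functional data under the one roof, arXiv:1402.6124.

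\bibitem{HLM16} N.~Holohan, D.~J. Leith, O.~Mason, Differentially private response mechanisms on categorical data, arXiv:1505.07254.

\bibitem{KOV14} P.~Kairouz, S.~Oh, P.~Viswanath, Extremal mechanisms for local differential privacy, arXiv:1407.1338.

\bibitem{KSS16} K.~Kalantari, L.~Sankar, A.~Sarwate, Robust privacy-utility tradeoffs under differential privacy and Hamming distortion, arXiv:1601.06426.

\bibitem{KP26} N.~P. Kalinin, R.~Pagh, Dithered Gaussian mechanism for randomness-efficient differential privacy, arXiv:2607.06320.

\bibitem{KY76} D.~E. Knuth, A.~C. Yao, The complexity of nonuniform random number generation, in: Algorithms and Complexity: New Directions and Recent Results, Academic Press, 1976, 357--428.

\bibitem{Lub66} D.~Lubell, A short proof of Sperner's lemma, J. Combin. Theory 1 (1966) 299.

\bibitem{MT07} F.~McSherry, K.~Talwar, Mechanism design via differential privacy, FOCS 2007, 94--103.

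\bibitem{PB23} M.~Pathegama, A.~Barg, Smoothing of binary codes, uniform distributions, and applications, arXiv:2308.11009.

\bibitem{Sam53} M.~R. Sampford, Some inequalities on Mill's ratio and related functions, Ann. Math. Statist. 24 (1953) 130--132.

\bibitem{WYZ16} W.~Wang, L.~Ying, J.~Zhang, On the relation between identifiability, differential privacy, and mutual-information privacy, IEEE Trans. Inf. Theory 62 (2016) 5018--5029.

\bibitem{War65} S.~L. Warner, Randomized response: a survey technique for eliminating evasive answer bias, J. Amer. Statist. Assoc. 60 (1965) 63--69.

\end{thebibliography}

\end{document}
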